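\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\BO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Deterministic Constant-Round Routing and Sorting\\
on Networks of Constant Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take an $n$-node network of unknown topology in which each link carries
$\BO(\log n)$ bits per synchronous round and local computation is unrestricted.
Every node $v$ has to send and receive $\deg(v)$ messages, or holds $\deg(v)$
keys that are to be sorted. Lenzen solved both tasks deterministically in a
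constant number of rounds on the clique. We do so on every network of constant
mixing time, that is, whenever the nontrivial eigenvalues of the random walk
are at most $n^{-\Omega(1)}$ in absolute value. The degree of such a network
can be an arbitrarily small fixed power of $n$.

On any graph of conductance $\phi$, the same algorithm takes
$\phi^{-4}2^{\BO(\sqrt{\log n})}$ rounds. This improves the deterministic bound
$\mathrm{poly}(1/\phi)\,2^{\BO(\sqrt{\log n\log\log n})}$ and matches the best
randomized bound in its dependence on $n$. If the average degree is
$n^{\Omega(1)}$, the algorithm takes $\BO(\phi^{-4}\log^3 n)$ rounds.
\end{abstract}

\section{Introduction \& Related Work}

When links carry $\BO(\log n)$ bits per round, a node $v$ can send and receive
about $\deg(v)$ messages in each round. The most one can ask of a network is
that this be its only limitation, so that it does not matter who the partners
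of $v$ are. Lenzen~\cite{lenzen} proved that the clique has this property, even
for deterministic algorithms: $n$ messages per node can be routed, and $n$ keys
per node can be sorted, in $\BO(1)$ rounds. His theorem has become a standard
tool for the congested clique. It is also an ingredient in the proof that lower
bounds for that model would imply new circuit lower bounds~\cite{dko}.

The question behind~\cite{lenzen} is broader. It asks whether communication can
be a serious obstacle in \emph{well-connected} networks, and it names networks
with good expansion as an example. The solution, however, is specific to the
clique. It lets sets of $\sqrt n$ nodes coordinate by using all other nodes as
relays, along links that everybody knows to exist. In an expander of degree
$n^{0.01}$, no node knows the wiring, the neighborhoods of small radius may be
trees, and in constant time a node can hear of only $\BO(n^{0.01})$ others.

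Routing in such networks was taken up by Ghaffari, Kuhn, and Su~\cite{gks}.
Their randomized algorithm delivers $\deg(v)$ messages from and to each node
$v$ in $\tau_{\mathrm{mix}}2^{\BO(\sqrt{\log n\log\log n})}$ rounds, where
$\tau_{\mathrm{mix}}$ is the mixing time of the lazy random walk. Ghaffari and
Li~\cite{gl} improved this to $\tau_{\mathrm{mix}}2^{\BO(\sqrt{\log n})}$.
Chang and Saranurak~\cite{cs} gave the first deterministic algorithm of
subpolynomial running time. The best deterministic bound, due to Chang, Huang,
and Su~\cite{chs}, is $\mathrm{poly}(1/\phi)\,2^{\BO(\sqrt{\log n\log\log n})}$
for conductance $\phi$; see~\cite{hp} for a recent account. After polynomially
many rounds of preprocessing, the factor depending on $n$ can be made
polylogarithmic~\cite{chs}. These bounds do not improve with the degree. We are
not aware of an earlier constant or polylogarithmic bound, even a randomized
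one, that covers all expanders of polynomial degree and unknown topology.

\subsection*{Contribution}

Call a network \emph{$\tau$-mixing} if the nontrivial eigenvalues of its simple
or its lazy random walk are at most $n^{-1/\tau}$ in absolute value. Let $d$ be
the average degree. We give a deterministic algorithm that routes or sorts
$h\deg(v)$ items per node $v$, for any $h\le\mathrm{poly}(n)$, in
\[
2^{\BO(\kappa)}\,\tau\,(h+\tau\log 2\tau)\ \text{ rounds, where }\
\kappa:=1+\min\left\{\frac{\log n}{\log(2hd)},\sqrt{\log n}\right\}
\]
(Theorem~\ref{thm:main}). The nodes know nothing about the topology, the
degrees may be arbitrary, and all preprocessing is counted. The main cases are
the following (Section~\ref{sec:vary}).
\begin{description}
\item[Constant mixing time:] For $h=1$, routing and sorting take
$2^{\BO(\tau)}$ rounds, whatever $n$ is. The clique is $2$-mixing.
Non-bipartite Ramanujan graphs of degree $n^{\varepsilon}$ are
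$\BO(1/\varepsilon)$-mixing, and with high probability so are random graphs of
that average degree.
\item[All expanders:] For $h=1$ and conductance $\phi$, they take
$\phi^{-4}2^{\BO(\sqrt{\log n})}$ rounds, and $\BO(\phi^{-4}\log^3n)$ rounds if
$d\ge n^{\Omega(1)}$.
\item[Large loads:] If $hd\ge n^{\Omega(1)}$ and $h\ge\tau\log2\tau$, they take
$\BO(h\tau)$ rounds.
\end{description}
Thus, up to constant factors, a network of constant mixing time is as powerful
as a system in which each node $v$ exchanges $\deg(v)$ messages per round with
arbitrary nodes. Any lower bound for the former must hold for the latter.

The results concern communication only. The nodes find two tables by exhaustive
search, so local computation is finite but, unlike in~\cite{lenzen}, not
polynomial. The constants are large. For small $h$ our bound is roughly
quadratic in $\tau$, while that of~\cite{gl} is linear.

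As in~\cite{lenzen}, sets of nodes that can sort among themselves act as single
nodes in the next stage. The difficulty is to connect many prescribed groups of
such sets at full bandwidth. To this end we regard one batch of random walks as
a single permutation and bound its density with respect to the uniform
distribution on the symmetric group. We then turn it into a permutation that
preserves each group, using a variant of the pairing at a common neighbor
from~\cite{gl}. Counting conjugates shows that the density bound survives. As a
consequence, the probability of a poor permutation is smaller than the inverse
of the \emph{number of graphs}, and one choice of the random bits serves all
networks. This choice only guarantees that traffic is spread evenly up to a
factor that may be polynomial in $n$. A local clustering argument shows that
this factor affects the size of the sets we obtain, but not their bandwidth.

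Several standard tools enter. Fixing random bits by a union bound over all
inputs goes back to Adleman~\cite{adleman} and was used for distributed
algorithms in~\cite{ckp}. We also use Newman's reduction of the seed
length~\cite{newman}, conditional expectations on blocks of bits as
in~\cite{cps}, rounding by exponential clocks as in~\cite{bns}, and Leighton's
Columnsort~\cite{leighton}.

\section{Model}

The network is a connected simple graph $G=(V,E)$ with $n$ nodes, $m$ edges,
and average degree $d=2m/n$. Nodes have distinct identifiers of $\BO(\log n)$
bits. Initially a node knows its identifier, its incident links, and its input.
In each round it performs an arbitrary finite computation and sends one
\emph{word} of $\BO(\log n)$ bits over each link. Logarithms are to base $2$.

We treat the simple and the lazy walk together. For the simple walk, node $v$
has one \emph{port} per link. For the lazy walk, it has $\deg(v)$ further ports
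that lead back to $v$. Let $d_v$ be the number of ports of $v$, let
$D:=\sum_v d_v\le 2n^2$, and let $\pi(v):=d_v/D$. The walk leaves through a
uniformly random port. Its transition matrix $P$ is self-adjoint for the inner
product $\langle f,g\rangle=\sum_v\pi(v)f(v)g(v)$, whose norm we write as
$\|\cdot\|$.

For an integer $\tau\ge1$, the graph is \emph{$\tau$-mixing} if for one of the
two walks all eigenvalues of $P$ other than $1$ have absolute value at most
$\lambda:=n^{-1/\tau}$. We fix such a walk. The spectral theorem
gives~(cf.~\cite{lp})
\begin{equation}\label{eq:spec}
\|Pf-\langle f,\one\rangle\one\|\le\lambda\|f\|
\qquad\text{and}\qquad
\left|P^t(u,v)/\pi(v)-1\right|\le D\lambda^t .
\end{equation}
In particular, for $A,B\subseteq V$,
\begin{equation}\label{eq:mix}
\left|\langle\one_A,P\one_B\rangle-\pi(A)\pi(B)\right|
\le\lambda\sqrt{\pi(A)\pi(B)} .
\end{equation}
The lazy walk has trace $n/2$, so it satisfies $\lambda\ge1/4$ when $n\ge3$.

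By~\eqref{eq:spec}, the diameter is at most $3\tau$. In $\BO(\tau)$ rounds the
nodes build a BFS tree, learn $n$ and $m$, and number themselves $1,\ldots,n$.
On this tree, broadcasting a word or computing sums and prefix sums of one word
per node takes $\BO(\tau)$ rounds.

\section{Routing and Sorting}

Both tasks have an integer parameter $1\le h\le\mathrm{poly}(n)$ that is known
to the nodes.

\begin{problem}[Routing]\label{prob:route}
Each node $v$ is the source of at most $h\deg(v)$ one-word messages and the
destination of at most $h\deg(v)$ of them. A message carries the identifier of
its destination. All messages must be delivered.
\end{problem}

\begin{problem}[Sorting]\label{prob:sort}
Each node $v$ holds $h\deg(v)$ one-word keys. The keys must be redistributed so
that $v$ again holds $h\deg(v)$ keys, none of which exceeds a key held by a
node with a larger identifier.
\end{problem}

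Until the proof of the main theorem we assume that the nodes know $\tau$ and
the walk, that $\tau\le n^2$, and that $n$ exceeds a sufficiently large
constant.

\subsection{Basic Communication Primitives}

The first primitive shows that it suffices to find one large set of nodes that
can sort.

\begin{lemma}\label{lem:gather}
Let $A\subseteq V$ have measure $\alpha:=\pi(A)>0$, and let each node know
whether it belongs to $A$. Suppose that each node $v$ holds at most $d_v$ items
of $\BO(1)$ words. In $\BO(\tau/\alpha)$ rounds, all items can be moved to $A$
such that each $v\in A$ holds at most $6d_v/\alpha$ of them. The moves can be
reversed in the same time.
\end{lemma}
\begin{proof}
Let $F:=\sum_{i=0}^{3\tau-1}P^i\one_A$. Then $0\le F\le3\tau$, and
by~\eqref{eq:spec},
$PF-F=P^{3\tau}\one_A-\one_A\ge\alpha/2-\one_A$. By $3\tau$ rounds of averaging
with $\BO(\log n)$ bits of precision, each node finds an integer $H(v)\ge0$
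with $|H(v)-6F(v)/\alpha|\le1$ and tells it to its neighbors. It follows that
\begin{equation}\label{eq:height}
PH-H\ge 1-(6/\alpha)\one_A .
\end{equation}
If $v$ and $w$ are adjacent and $H(v)<H(w)$, we open the link from $v$ to $w$
in rounds $H(v)+1,\ldots,H(w)$. Each node sends as many items as it can over
its open links, one per link and round. All items sent to $v$ arrive by round
$H(v)$, before $v$ starts to send. The outgoing capacity of $v$ minus its
incoming capacity is $d_v(PH-H)(v)$. By~\eqref{eq:height}, a node outside $A$
therefore gets rid of all items, and a node in $A$ keeps at most $6d_v/\alpha$.
The schedule has length $\max_vH(v)=\BO(\tau/\alpha)$, and it can be run
backwards.
\end{proof}

The second primitive selects a good seed. Fixing its bits one at a time would
take $\Omega(\log n)$ rounds, which we cannot afford when $\tau$ is constant.

\begin{lemma}\label{lem:seed}
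Suppose that each node $v$ knows a function $\psi_v:\{0,1\}^\ell\to\{0,1\}$,
where $\ell=\BO(\log n)$, and let $\psi:=\sum_v\pi(v)\psi_v$. For
$0<\varepsilon<1$, the nodes can agree in
$\BO(\tau^2\log(2\tau/\varepsilon))$ rounds on a string at which $\psi$ exceeds
its average by at most $\varepsilon$.
\end{lemma}
\begin{proof}
We use conditional expectations. All values sent below are rationals of
$\BO(\log n)$ bits. Let $J$ be the largest power of two with
$J\le\lambda^{-1/4}$, and let $c\ge8$ be a large constant. If
$J<c\tau/\varepsilon$, then
$\log n=\tau\log(1/\lambda)=\BO(\tau\log(2\tau/\varepsilon))$. We fix one bit
at a time using the BFS tree, in $\BO(\tau\log n)$ rounds.

Otherwise we fix $\log J=\Omega(\log n/\tau)$ bits at a time, in $\BO(\tau)$
iterations. In an iteration, let $f_j(v)\in[0,1]$ be the conditional average of
$\psi_v$ for the $j$th value of the next block, and let
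$\bar f_j:=\langle f_j,\one\rangle$. Call $j$ \emph{bad} if
$\bar f_j>\min_i\bar f_i+2/J$. It suffices to agree in $\BO(\tau)$ rounds on a
value that is not bad, since the total error is then
$\BO(\tau/J)\le\varepsilon$.

As $\lambda\le J^{-4}<1/4$, the walk is simple, and~\eqref{eq:mix} with
$A=B=\{v\}$ gives $\pi(v)\le\lambda$. By prefix sums we partition $V$ into sets
$A_1,\ldots,A_J$ with $|\pi(A_j)-1/J|\le\lambda$. Each node $u\in A_j$ asks its
neighbors for their values of $f_j$ and then sends them $j$ and $(Pf_j)(u)$.
Now every node knows, for all $j$, its value of the function
$g_j:=J\cdot P(\one_{A_j}Pf_j)$. Write
$\one_{A_j}Pf_j=\bar f_j\one_{A_j}+\one_{A_j}(Pf_j-\bar f_j)$. Applying
\eqref{eq:spec} to both terms and using the bound on $\pi(A_j)$, we obtain
$\|g_j-\bar f_j\|\le3J\lambda$. By Chebyshev's inequality, the nodes at which
some $g_j$ differs from $\bar f_j$ by more than $1/J$ have measure at most
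$9J^5\lambda^2\le1/(2J)$.

Each node $v$ proposes a value $j$ minimizing $g_j(v)$. The set $B$ of nodes
with bad proposals has $\pi(B)\le1/(2J)$. In each of the next $3\tau$ rounds,
every node adopts a most frequent proposal of its neighbors. If $v$ adopts a
bad one, then $(P\one_B)(v)\ge1/J\ge\pi(B)+1/(2J)$. By~\eqref{eq:spec}, these
nodes have measure at most $4J^2\lambda^2\pi(B)\le\lambda\pi(B)$. In the end
$\pi(B)\le n^{-3}<1/D$, so $B$ is empty. The root of the BFS tree broadcasts
its proposal.
\end{proof}

\subsection{Slots, Clusters, and the High-Level Strategy}

Let $\kappa$ be as in the introduction and let $c_0$ be a large constant. We
give each port
\[
C:=h+\bigl\lceil 2^{\sqrt{\log n}}/d\bigr\rceil
+\bigl\lceil c_0\kappa^3\tau\log2\tau\bigr\rceil
\]
\emph{slots}, which are places where its node stores items. Let $\Omega$ be the
set of all slots. Put $M:=|\Omega|=CD$ and $S:=M/n$, and
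\[
q:=\lfloor S^{1/40}\rfloor,\quad
k:=\left\lceil\frac{\log M}{\log q}\right\rceil,\quad
\delta:=\frac1{1000k},\quad
K:=\max\Bigl\{\delta^{-3},
\bigl\lfloor\min\{\lambda^{-1/40},q^{1/20}\}\bigr\rfloor\Bigr\}.
\]
There will be $k$ phases. In each, sets grow by a factor of up to $q$, an
$\BO(\delta)$ fraction of the slots is given up, and traffic may be uneven by a
factor of $K$. We have
\begin{equation}\label{eq:par}
k=\BO(\kappa),\quad K^{20}\le q,\quad K^{40}\le n,\quad
\frac{\log n}{\log K}=\BO(\tau+k),\quad
C\le2^{\BO(\kappa)}(h+\tau\log2\tau).
\end{equation}
The first bound follows from $S\ge\max\{hd,2^{\sqrt{\log n}}\}$. The next two
hold because $1/\delta=\BO(\sqrt{\log n})$, $q=2^{\Omega(\sqrt{\log n})}$, and
$\lambda\ge1/n$. The fourth uses $\log(1/\lambda)=\log n/\tau$ and
$\log q\ge\log n/k$. For the last, note that either $2^{\sqrt{\log n}}/d\le h$
or $\kappa=\Omega(\sqrt{\log n})$.

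A \emph{cluster} $x$ is an ordered set of nodes, each of which has at least
$S/4$ slots. It need not be connected. Its \emph{size} $|x|$ is its number of
slots, and its \emph{name} is its smallest node number. Its slots are ordered
node by node. Each node of $x$ knows the name, size, and number of nodes of
$x$, and the positions in $x$ of itself and its slots.

A family of disjoint clusters is \emph{$T$-sorting} if, given $a$ items of $b$
words in each of their slots, the network can sort the items within every
cluster simultaneously in $abT$ rounds.\footnote{The loads that occur satisfy
$a\le2^{\BO(k)}\le n$, so positions and similar tags fit into $\BO(1)$ words.
Missing items are replaced by blanks.} Nodes outside a cluster may help in
this.

\begin{lemma}\label{lem:ops}
All clusters of a $T$-sorting family can do the following simultaneously.
\begin{enumerate}
\item[(a)] Suppose that each slot holds $\BO(a)$ messages of $b$ words and
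$\BO(a)$ \emph{receivers} with distinct addresses, and that the messages are
addressed to distinct receivers in their own cluster. Then the messages can be
delivered in $\BO(abT)$ rounds.
\item[(b)] Given one value per node and an associative operation on values of
at most $q^6$ words, each node can learn the combination of all values of its
cluster, and of those preceding it, in $\BO(kT)$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
For~(a), add blanks so that all slots have the same load and there is at least
one blank. Tag each item with its position. Sort by address, with each message
just before its receiver and the blanks last. A node holding both a message and
its receiver copies the former into the latter. Repeat this with one blank
placed first, which shifts all pairs by one position. Each node has at least
two positions, so every pair lies at a single node at least once. Finally, sort
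by the tags.

For~(b), arrange the nodes in a $q$-ary tree of depth at most $k$ whose
preorder is their order. Since $S/4\ge q^8$, part~(a) lets each node exchange
$q^6$ words with all its tree neighbors in $\BO(T)$ rounds. One upward and one
downward pass suffice.
\end{proof}

\begin{algo}[High-level strategy]\label{alg:main}
Let $U_i:=\min\{q^iS/4,\,M/K^{15}\}$, so that $U_0=S/4$ and $U_k=M/K^{15}$.
\begin{enumerate}
\item Every node with at least $S/4$ slots forms a cluster by itself.
\item For $i=1,\ldots,k$, merge clusters into clusters of size at least $U_i$,
giving up a few of them.
\item Obtain a single large cluster $A$ from those that remain.
\item Move the input to $A$, solve the problem there, and return the output.
\end{enumerate}
\end{algo}

Most of the work lies in Step~2. In phase $i$ we divide the small clusters into
groups of about $W_i:=K^{14}U_i$ slots. Section~\ref{sec:spread} connects the
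clusters of each group, and Section~\ref{sec:merge} uses these connections to
merge them.

\section{Spreading Traffic within Groups}\label{sec:spread}

To \emph{execute} a permutation $g$ of $\Omega$ means to move one word from
each slot $\omega$ to $g(\omega)$. We say that $g$ \emph{costs} $T$ if both $g$
and $g^{-1}$ can be executed in $T$ rounds. A \emph{local} permutation keeps
each slot at its node and needs no communication. Let $R$ be the permutation
that, for each link and each $j$, exchanges the $j$th slots of its two ports.
It fixes the slots of the additional lazy ports, and it costs $C$.

Call a random element of a finite permutation group $\G$ \emph{$\Delta$-flat}
if it takes each value with probability at most $\Delta/|\G|$. Any event is
then at most $\Delta$ times as likely as under the uniform distribution.

\subsection{Flat Permutations}

Choose $t=\BO(\tau)$ with $D\lambda^t\le1/M$. For local permutations
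$L_0,\ldots,L_t$, the permutation
\[
\sigma:=L_tRL_{t-1}R\cdots L_1RL_0
\]
costs $tC$.

\begin{lemma}\label{lem:flat}
If $L_0,\ldots,L_t$ are independent uniform local permutations, then $\sigma$
is $e(e\sqrt C)^{Dt}$-flat in the symmetric group on $\Omega$.
\end{lemma}
\begin{proof}
Place a token in every slot, and prescribe for each token the $t$ ports through
which it leaves. A prescription that can occur assigns exactly $C$ tokens to
each port in each step. Given that the earlier steps went as prescribed, node
$v$ makes the prescribed assignment with probability
\[
\frac{(C!)^{d_v}}{(Cd_v)!}\le(e\sqrt C)^{d_v}\,d_v^{-Cd_v},
\]
because $(s/e)^s\le s!\le e\sqrt s\,(s/e)^s$. Hence each prescription is at
most $(e\sqrt C)^{Dt}$ times as likely as it is for independent random walks.

Fix a permutation $g$, and sum over the prescriptions that take each token
$\omega$ to the node of $g(\omega)$. By~\eqref{eq:spec}, their probability is
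at most $(e\sqrt C)^{Dt}(1+1/M)^M\prod_v\pi(v)^{Cd_v}$. The permutation $L_t$
then arranges the tokens at each node uniformly, so
\[
\Pr[\sigma=g]\le e(e\sqrt C)^{Dt}\prod_v\frac{\pi(v)^{Cd_v}}{(Cd_v)!}
\le\frac{e(e\sqrt C)^{Dt}}{M!}.
\]
The last inequality holds because $M!$ times the product is a multinomial
probability.
\end{proof}

Now let each node have a label in $\{0,\ldots,n\}$, written with $k$ digits in
base $q$. Slots inherit the label of their node. Let $\G_j$ consist of the
permutations of $\Omega$ that preserve the first $j$ digits. For
$g\in\G_{j-1}$, color each slot $\omega$ by the $j$th digit of
$g^{-1}(\omega)$. Let $L_g$ be the local permutation that, at each node, shifts
the slots of each color cyclically in their fixed order. Define
\[
\Phi_j(g):=g^{-1}L_g\,g .
\]
In words, a token travels along $g$ and returns along the path of a token that
has reached the same node and has the same $j$th digit. Thus
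$\Phi_j(g)\in\G_j$. The nodes learn $L_g$ by executing $g$ once, and
$\Phi_j(g)$ costs twice as much as $g$.

\begin{lemma}\label{lem:fold}
If $g$ is $\Delta$-flat in $\G_{j-1}$, then $\Phi_j(g)$ is
$\Delta M^{nq}$-flat in $\G_j$.
\end{lemma}
\begin{proof}
It suffices to treat uniform $g$. For $f\in\G_j$, the permutations $g$ and $gf$
induce the same coloring, so $\Phi_j(gf)=f^{-1}\Phi_j(g)f$. Since $gf$ is
uniform too, the distribution of $\Phi_j(g)$ is constant on each conjugacy
class of $\G_j$.

Any value $z$ of $\Phi_j(g)$ has as many cycles as $L_g$, that is, at most
$nq$. A permutation commuting with $z$ is determined by the images of one slot
from each cycle of $z$. So there are at most $M^{nq}$ such permutations, and
the class of $z$ has at least $|\G_j|/M^{nq}$ elements.
\end{proof}

Consequently $\rho:=\Phi_k(\cdots\Phi_1(\sigma)\cdots)$ preserves all labels.
It costs $T_0:=2^ktC$ and is set up in $\BO(T_0)$ rounds. For random
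$L_0,\ldots,L_t$, it is $\Delta_0$-flat in $\G_k$, where
\[
\Delta_0:=e(e\sqrt C)^{Dt}M^{knq}.
\]

\subsection{One Table for All Networks}

For $W\in\{W_1,\ldots,W_k\}$, a \emph{$W$-grouping} is a family of disjoint
clusters that is divided into \emph{groups} with distinct numbers from
$\{1,\ldots,n\}$. We require that each group has between $W/2$ and $2W$ slots,
and at most $q^2$ times as many slots as its smallest cluster. In particular,
it has at most $q^2$ clusters. Label each node by its group number, or by $0$
if it is in no group, and construct $\rho$ for these labels. For clusters $x,y$
in the same group, possibly equal, let
\[
N(x,y):=|\{\omega\in x:\rho(\omega)\in y\}| .
\]
Call the ordered pair $(x,y)$ \emph{heavy} if $N(x,y)>K|x||y|/W$. We say that
$\rho$ \emph{spreads} the grouping if the sum of $N(x,y)$ over all heavy pairs
is at most $\delta M$.

A \emph{table} lists $t+1$ permutations of the slots for each node number and
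each possible number of ports. We order ports by the numbers of the neighbors.
Then a table determines $L_0,\ldots,L_t$ on every graph with node set
$\{1,\ldots,n\}$.

\begin{lemma}\label{lem:table}
There is a table, depending only on $n$, $m$, $h$, $\tau$, and the type of
walk, such that on every $\tau$-mixing graph with these parameters, every
grouping is spread by its permutation $\rho$.
\end{lemma}
\begin{proof}
Fix a graph and a $W$-grouping, and suppose first that $\rho$ is uniform in
$\G_k$. Since $\sum_yN(x,y)=|x|$, the clusters $y$ for which $(x,y)$ is heavy
have at most $W/K$ slots in total. So if $\rho$ does not spread the grouping,
there are
\begin{itemize}
\item for each cluster $x$, a set $Y_x$ of clusters of its group with at most
$W/K$ slots, and
\item a set of $a:=\lceil\delta M\rceil$ slots, each of which is mapped from
its cluster $x$ into $Y_x$.
\end{itemize}
There are at most $2^{nq^2}$ choices for the former and
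$\binom Ma\le(e/\delta)^a$ for the latter. Consider a group with $s\ge W/2$
slots, $a'$ of which are chosen. They are mapped as required with probability
at most
\[
\frac{(2s/K)^{a'}}{s(s-1)\cdots(s-a'+1)}\le(2e/K)^{a'},
\]
as the denominator is at least $(s!)^{a'/s}\ge(s/e)^{a'}$. The groups are
independent and $K\ge\delta^{-3}$. Hence a uniform $\rho$ fails with
probability at most
$2^{nq^2}(2e^2/(\delta K))^a\le2^{nq^2}K^{-\delta M/2}$. For a uniformly random
table, the failure probability is at most $\Delta_0$ times this bound.

There are at most $n^{2m}$ graphs and $k(n+1)^{2n}$ groupings, as the order of
nodes in a cluster plays no role here. This makes $2^{\BO(D\log n)}$
combinations. The union bound succeeds if
\[
\tfrac12\delta M\log K>\BO(D\log n)+\BO(D\tau\log2C)+nq^2+knq\log M .
\]
Since $\log M\le kq$, the last two terms add up to at most $2k^2q^2M/S$, which
is less than $\delta M/4$. Divide by $D\log K$ and apply~\eqref{eq:par}. We see
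that it suffices to have $C/\log2C\ge c\kappa^2\tau$ for a certain constant
$c$. This follows from $C\ge c_0\kappa^3\tau\log2\tau$ if $c_0$ is large
enough.
\end{proof}

The property in the lemma can be checked by a finite computation. Every node
finds the lexicographically first such table, without communication.

\section{Merging Clusters}\label{sec:merge}

Even if $\rho$ spreads a grouping, a cluster may be connected to only a $1/K$
fraction of its group. The group may be disconnected or have diameter
$\Omega(K)$. We therefore split it into \emph{teams}, each of which can
communicate at full bandwidth over a constant number of hops.

\subsection{Sorting within Teams}

In this subsection, we consider a $T$-sorting family and any permutation $\rho$
of cost $T$. Some of the clusters are divided into groups, each with at most
$q^2$ times as many slots as its smallest cluster. The counts $N(x,y)$ are
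defined as before.

The \emph{record} of a grouped cluster $x$ contains its name, size, and number
of nodes. It also contains these data, $N(x,y)$, and $N(y,x)$ for each $y$ in
its group with $N(x,y)+N(y,x)>0$. By executing $\rho^{-1}$ and $\rho$, each
slot $\omega$ learns about the clusters of $\rho(\omega)$ and
$\rho^{-1}(\omega)$. We then apply Lemma~\ref{lem:ops}(b) to lists of at most
$q^2$ counts. After $\BO(kT)$ rounds, each node knows the record of its
cluster. Moreover, the $N(x,y)$ slots of $x$ that are mapped into $y$ are
numbered consecutively from $0$, and so are their images in $y$. We call this
\emph{surveying} $\rho$.

A \emph{route} from $x$ to $x''$ is a sequence $(x,y',x',y'',x'')$ of clusters
of one group. Its four \emph{hops} are the pairs
\[
(x,y'),\quad(x',y'),\quad(x',y''),\quad(x'',y'').
\]
The first and third are crossed by $\rho$, the others by $\rho^{-1}$. A
\emph{plan} for a group consists of disjoint sets $Z$ of its clusters, called
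\emph{teams}, a probability distribution $\nu_Z$ on the clusters of the group
for each team, and nonnegative weights on the routes that start at team
members. We require the following.
\begin{enumerate}
\item[(P1)] For $x\in Z$, the routes from $x$ have total weight at least
$3|x|/4$. For each $z$, those from $x$ to $z$ have weight at most
$|x|\nu_Z(z)$.
\item[(P2)] For each pair $p$ and each $i\le4$, the routes whose $i$th hop is
$p$ have weight at most $4N(p)$.
\item[(P3)] Each hop $p$ of a route of positive weight has $N(p)\ge q^{18}$.
\end{enumerate}
A plan is \emph{known} if each node knows the records of the members and the
route weights of every team that has a route of positive weight through its
cluster.

\begin{lemma}\label{lem:team}
If $\rho$ has been surveyed and every group has a known plan, then the teams,
each regarded as one cluster, form an $\BO(T)$-sorting family.
\end{lemma}
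\begin{proof}
We first show how to move $b$-word items between the members of each team in
$\BO(abT)$ rounds. We assume that the pattern is determined by $a$ and the
records of the members, that each slot initially holds $\BO(a)$ items, and that
each member $x$ receives $\BO(a|x|)$ items.

For $x\in Z$, let $g_x(z)$ be the weight of the routes from $x$ to $z$, divided
by $|x|$. For $x,\tilde x\in Z$, (P1) gives
$\min\{g_x,g_{\tilde x}\}\ge g_x+g_{\tilde x}-\nu_Z$, so this minimum sums to
at least $1/2$. Divide the items going from $x$ to $\tilde x$ fractionally
among the clusters $z$, in proportion to this minimum. Send them along the
routes from $x$ to $z$ and then backwards along the routes from $\tilde x$ to
$z$, both times in proportion to the weights. A route from $x$ of weight $f$
takes at most a $2f/|x|$ fraction of the items that leave $x$, and likewise of
those that enter $x$. By (P2), in each of the eight steps a pair $p$ carries
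$\BO(aN(p))$ items. Now round the amount on each eight-hop path up to an
integer. A group has at most $(q^2)^9$ such paths, so by (P3) the bound
$\BO(aN(p))$ persists.

Tag each item with its place in the pattern. Since the plans are known, a fixed
rule lets every node on the way compute the path of the item and its number $j$
among the items crossing the same pair $p$ in the current step. By
Lemma~\ref{lem:ops}(a), we bring it to slot number $j\bmod N(p)$ of that pair.
Each slot then holds $\BO(a)$ items, and $\BO(ab)$ executions of $\rho$ or
$\rho^{-1}$ complete the step. A last application of Lemma~\ref{lem:ops}(a)
puts the items into their places.

To sort, we use Columnsort~\cite{leighton}. It sorts an $r\times c$ matrix
whenever $2c$ divides $r$ and $r\ge2c^2$. It sorts all columns four times, each
time followed by a rearrangement that depends only on $r$ and $c$. The fourth
sort uses one additional column and dummy entries.

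Let a team hold $a$ items per slot, and let $u$ be the size of its smallest
member. Member $x$ hosts $\lceil|x|/u\rceil$ columns, so $c\le2q^2$. The first
member also hosts the additional column. Let $r$ be the least multiple of $2c$
that is at least $au$. As $u\ge S/4$, we have $2c^2\le r\le2au$. Each member
writes its items into its columns and pads them with $+\infty$; it holds
$\BO(a)$ entries per slot. It sorts all its columns at once by prefixing each
entry with its column number. The rearrangements are patterns of the kind
treated above. So is the final move of each item to the position given by its
rank, where the members are ordered by name. The total time is $\BO(abT)$.
\end{proof}

\subsection{Finding Teams Locally}

We return to a $W$-grouping and its permutation $\rho$. Within one group, put
$\mu(x):=|x|/W$ and $w(x,y):=N(x,y)/W$. The measure $\mu$ has total mass at
most $2$. Since $\rho$ maps the group onto itself, both marginals of $w$ are
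$\mu$. Call a pair \emph{usable} if
\[
K^{-1}\mu(x)\mu(y)\le w(x,y)\le K\mu(x)\mu(y).
\]
Distances between clusters refer to the undirected graph of usable pairs.

\begin{lemma}\label{lem:plan}
Suppose that the clusters of a group are divided into at most $K^{10}$
\emph{buckets} of mass at most $2K^{-10}$ each, and that all usable pairs $p$
have $N(p)\ge q^{18}$. Let $\eta$ be the $w$-mass of the heavy pairs. There is
a random plan such that each team has mass at least $K^{-14}$ and the clusters
in no team have expected mass at most $28\eta+244/K$. Given the random choices,
the plan is known once each node has the records and buckets of the clusters
within a certain constant distance of its own.
\end{lemma}
\begin{proof}
\emph{Centers.} For each bucket $B$ and cluster $y$, draw an independent
exponential variable $\xi_{B,y}$ of mean $1$. A cluster $x\in B$ takes as its
\emph{center} $y(x)$ the cluster $y$ with $w(x,y)>0$ that minimizes
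$\xi_{B,y}\,\mu(x)/w(x,y)$. Then $y(x)=y$ with probability $w(x,y)/\mu(x)$, and
the minimum is exponential with mean $1$. Clusters with the same bucket and
center will form a team. They cannot all communicate through the center itself,
so we construct other routes whose endpoints are distributed like the neighbors
of the center.

\emph{Routes.} Let
\[
\gamma_1(y,y'):=\sum_z\frac{w(z,y)w(z,y')}{\mu(z)},\qquad
\gamma_2(x',x''):=\sum_z\frac{w(x',z)w(x'',z)}{\mu(z)} .
\]
Given $(x,y)$ with $w(x,y)>0$, draw $y'$, $x'$, $x''$, and $y''$ in this order,
with the conditional probabilities given by the four factors of
\[
Q_{x,y}(y',x',y'',x''):=
\frac{w(x,y')}{\mu(x)}\cdot
\frac{w(x',y)w(x',y')}{\mu(x')\gamma_1(y,y')}\cdot
\frac{w(x'',y)}{\mu(y)}\cdot
\frac{w(x',y'')w(x'',y'')}{\mu(y'')\gamma_2(x',x'')} .
\]
The endpoint $x''$ has distribution $w(\cdot,y)/\mu(y)$, regardless of $x$.

Consider the measure $w(x,y)Q_{x,y}$ on six-tuples. The pair $(y,y')$ has
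marginal $\gamma_1$, and $x'$ is a fresh sample of $x$ given $(y,y')$. Hence
$(x',y)$ and $(x',y')$ have marginal $w$. It follows that $(x',x'')$ has
marginal $\gamma_2$, and that $y''$ is a fresh sample of $y$ given $(x',x'')$.
Thus each of the seven pairs
\[
(x,y),\ (x,y'),\ (x',y),\ (x',y'),\ (x'',y),\ (x',y''),\ (x'',y'')
\]
has marginal $w$. Call a tuple \emph{tame} if these pairs are usable,
$\gamma_1(y,y')\ge\mu(y)\mu(y')/K$, and
$\gamma_2(x',x'')\ge\mu(x')\mu(x'')/K$. The unusable pairs have $w$-mass at
most $\eta+4/K$. So the tuples that are not tame have mass at most
$7(\eta+4/K)+8/K=7\eta+36/K$. For a tame tuple, bounding the four factors in
turn gives
\begin{equation}\label{eq:tame}
Q_{x,y}(y',x',y'',x'')\le K^8\mu(y')\mu(x')\mu(y'')\mu(x'').
\end{equation}
We measure route weights in units of $W$. Give the route $(x,y',x',y'',x'')$
the preliminary weight $\mu(x)Q_{x,y(x)}(y',x',y'',x'')$ if the tuple with
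$y=y(x)$ is tame, and $0$ otherwise.

\emph{Congestion.} Let $\Lambda_{i,p}$ be the weight of the routes whose $i$th
hop is $p=(p_1,p_2)$. We always have $\Lambda_{1,p}\le w(p)$. For $i\ge2$, we
have $\E\Lambda_{i,p}\le w(p)$. The contributions of the buckets are
independent, and by~\eqref{eq:tame} each is at most
\[
2K^{-10}\cdot K^8\cdot2^2\cdot\mu(p_1)\mu(p_2)=8K^{-2}\mu(p_1)\mu(p_2).
\]
So the variance of $\Lambda_{i,p}$ is at most $8K^{-2}\mu(p_1)\mu(p_2)w(p)$.
By the Cauchy--Schwarz inequality,
\[
\sum_p\E\max\{\Lambda_{i,p}-w(p),0\}
\le\frac{\sqrt8}{K}\sum_p\sqrt{\mu(p_1)\mu(p_2)w(p)}\le\frac8K .
\]
Multiply the weight of each route by the minimum of $1$ and the ratios
$w(p)/\Lambda_{i,p}$ of its hops. This establishes (P2) and removes expected
weight at most $24/K$. Compared with weight $\mu(x)$ from every cluster $x$,
the expected weight now missing is at most $7\eta+60/K$.

\emph{Teams.} Call $x$ \emph{good} if its routes still have weight at least
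$3\mu(x)/4$. The other clusters have expected mass at most $28\eta+240/K$.
Divide the good clusters into classes by bucket and center. The teams are the
classes of mass at least $K^{-14}$, and a team $Z$ with center $y$ has
$\nu_Z:=w(\cdot,y)/\mu(y)$. Discard the routes that start outside the teams.
Then (P1)--(P3) hold.

It remains to bound the mass of the light classes. The clusters for which the
minimum defining the center exceeds $K$ have expected mass at most
$2e^{-K}\le2/K$. Any other good cluster $x\in B$ forms a usable pair with its
center $y$, so $\xi_{B,y}\le Kw(x,y)/\mu(x)\le K^2\mu(y)$. The expected number
of pairs $(B,y)$ with $\xi_{B,y}\le K^2\mu(y)$ is at most $2K^{12}$. Light
classes belonging to such pairs thus have expected mass at most $2K^{-2}$. The
three losses add up to at most $28\eta+244/K$.

\emph{Locality.} The center of $x$ is determined by its record, its bucket, and
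the variables $\xi$. A tame tuple lies within distance $4$ of each of its
members. Their records determine whether it is tame and its value of $Q$,
including $\gamma_1$ and $\gamma_2$. The final weight of a route depends only
on the preliminary weights of routes that share a hop with it. Members of a
class are at distance at most $2$. Hence the teams with routes through a given
cluster, and their weights, depend only on clusters within constant distance.
\end{proof}

\subsection{One Phase}

\begin{algo}[Phase $i$ of Step~2 of Algorithm~\ref{alg:main}]\label{alg:phase}
\ \begin{enumerate}
\item Keep the clusters of size at least $U_i$. Divide the others into groups
and buckets.
\item Set up $\rho$ for this grouping and survey it.
\item Each grouped cluster learns the records and buckets within constant
distance.
\item Agree on values for the random choices in Lemma~\ref{lem:plan}.
\item The new family consists of the kept clusters and the teams.
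\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:phase}
Given a $T$-sorting family of clusters of size at least $U_{i-1}$, where
$T\ge T_0$, Algorithm~\ref{alg:phase} deterministically constructs an
$\BO(T)$-sorting family of clusters of size at least $U_i$. It takes
$\BO(kT+\tau^2\log(2k\tau))$ rounds, and the number of slots in clusters drops
by at most $32\delta M$.
\end{lemma}
\begin{proof}
Write $W:=W_i\le M/K$. In Step~1, prefix sums on the BFS tree give each small
cluster $x$ the total size $o(x)$ of the small clusters before it. Its nodes
learn this value by Lemma~\ref{lem:ops}(b). We put $x$ into group
$1+\lfloor o(x)/W\rfloor$ and bucket $\lfloor o(x)K^{10}/W\rfloor$. The last
group is given up, at a loss of at most $2W\le\delta M$ slots. Since
$|x|<W/K^{14}$, every other group has between $W/2$ and $2W$ slots, and the
buckets are as required in Lemma~\ref{lem:plan}. By~\eqref{eq:par},
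$2W\le2K^{14}qU_{i-1}\le q^2U_{i-1}$, so we have a $W$-grouping. A usable pair
$p$ satisfies
\[
N(p)\ge\frac{U_{i-1}^2}{KW}\ge\frac{U_{i-1}}{K^{15}q}\ge\frac{S}{4q^2}
\ge q^{18}.
\]

Step~2 takes $\BO(kT)$ rounds, and $\rho$ spreads the grouping by
Lemma~\ref{lem:table}. In Step~3, all records of a group together have
$\BO(q^4)$ words. Thus one execution each of $\rho$ and $\rho^{-1}$ sends all
records known to a cluster across all its usable pairs. By
Lemma~\ref{lem:ops}(b), with union as the operation, the received records are
shared within each cluster. Repeating this a constant number of times takes
$\BO(kT)$ rounds.

For Step~4, note that there are at most $2M/W$ groups. By
Lemma~\ref{lem:plan}, random choices leave at most
$28\delta M+488M/K\le29\delta M$ grouped slots outside the teams in
expectation. This loss is a function of the variables $\xi$ and of an
\emph{instance}, consisting of $W$ and all records, groups, and buckets. There
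are $2^{\mathrm{poly}(n)}$ instances that meet the conditions established
above. By Hoeffding's inequality and a union bound, there is a list of
$2^\ell=\mathrm{poly}(n)$ assignments to the variables $\xi$ whose average loss
is at most $30\delta M$ on every such instance. Only finitely many comparisons
are involved and ties have probability $0$, so the entries can be taken
rational. All nodes find the same list by exhaustive search.

Let $\psi_v(z):=1$ if the cluster of $v$ is grouped but belongs to no team
under the $z$th assignment, and $\psi_v(z):=0$ otherwise. After Step~3, node
$v$ knows $\psi_v$. Lemma~\ref{lem:seed} with $\varepsilon=\delta$ selects an
assignment of loss at most $31\delta M$. The resulting plans are known, and
each team has at least $W/K^{14}=U_i$ slots. By Lemma~\ref{lem:team}, the teams
are $\BO(T)$-sorting. Sorting them and the kept clusters one after the other
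proves the claim.
\end{proof}

Clusters that were given up still serve as relays. They only cease to hold
items of their own.

\subsection{Routing and Sorting in the Whole Network}

\begin{theorem}\label{thm:main}
On every $\tau$-mixing network with $n$ nodes and average degree $d$, and for
every $h\le\mathrm{poly}(n)$, Problems~\ref{prob:route} and~\ref{prob:sort} can
be solved deterministically in
\[
2^{\BO(\kappa)}\,\tau\,(h+\tau\log2\tau)\ \text{ rounds, where }\
\kappa=1+\min\left\{\frac{\log n}{\log(2hd)},\sqrt{\log n}\right\}.
\]
The algorithm uses unrestricted local computation. The nodes know $h$, but
neither $\tau$ nor the topology.
\end{theorem}
\begin{proof}
We follow Algorithm~\ref{alg:main}, at first under our standing assumptions.
The clusters of Step~1 miss at most $nS/4=M/4$ slots. They sort without
communication, so they are $T_0$-sorting. We apply Lemma~\ref{lem:phase} $k$
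times. This yields a $T$-sorting family with $T=2^{\BO(k)}\tau C$. Its clusters
have size at least $M/K^{15}$ and contain at least $3M/4-32k\delta M\ge M/2$
slots.

For Step~3 there are two cases. If $K=\delta^{-3}$, let $A$ be the cluster with
the smallest name. Then $\pi(A)\ge\delta^{45}$. Otherwise $\lambda\le K^{-40}$.
We regard all clusters as one group and survey $\rho:=R$. This group has at
most $K^{15}\le q^2$ times as many slots as its smallest cluster. We have
$N(x,y)=M\langle\one_x,P\one_y\rangle$, so~\eqref{eq:mix} gives
\begin{equation}\label{eq:final}
N(x,y)\ge\frac{|x||y|}{2M}\ge q^{18}\qquad\text{for all clusters }x,y.
\end{equation}
In particular, all clusters can exchange their records as in
Lemma~\ref{lem:phase}. Let all clusters form one team, let $\nu$ be the
distribution proportional to size, and give the route $(x,y',x',y'',x'')$ the
weight $|x|\nu(y')\nu(x')\nu(y'')\nu(x'')$. The weight on a pair $(x,y)$ in any
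one position is at most $2|x||y|/M\le4N(x,y)$. This is a known plan, and
Lemma~\ref{lem:team} applies to the union $A$ of the clusters. In both cases,
$A$ is $\BO(T)$-sorting and $\alpha:=\pi(A)\ge2^{-\BO(k)}$.

In Step~4, each node $v$ creates $h\deg(v)$ receivers, addressed by its
identifier and an index. By $2h$ applications of Lemma~\ref{lem:gather}, all
receivers and input items are moved to $A$. Since $h\le C$, there are
$\BO(1/\alpha)$ of them per slot. For routing, we sort the messages by
destination. A segmented prefix sum (Lemma~\ref{lem:ops}(b)) numbers the
messages with the same destination, which assigns a distinct receiver to each.
For sorting, we sort the keys and, separately, the receivers. Each item notes
its rank and is sorted back to its previous place, and ranks serve as
addresses. In both cases Lemma~\ref{lem:ops}(a) fills the receivers, and they
retrace their moves to their owners.

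In total we use
$2^{\BO(k)}\tau C+\BO(k\tau^2\log(2k\tau))+\BO(h\tau/\alpha)$ rounds.
By~\eqref{eq:par}, this is within the claimed bound.

We now remove the standing assumptions. Both problems can be solved in
$\BO(hn^2)$ rounds by collecting the input at the root of the BFS tree. This
covers bounded $n$. For larger $n$, the nodes try the guesses
$\tau'=1,2,4,\ldots\le n^2$, each with both walks. The mixing assumption was
used only to guarantee four things: the BFS tree has depth at most $3\tau'$,
each phase loses at most $32\delta M$ slots, \eqref{eq:final} holds when it is
needed, and~\eqref{eq:height} holds. The nodes check each of these when it
arises, before any input item is moved, and reject the guess if one fails. A
guess takes no more time than the bound for $\tau'$, and a guess that passes
solves the problem. A guess $\tau'\ge\tau$ with the right walk passes. If all
guesses fail, then $\tau>n^2/2$ and we collect the input at the root. As
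$\kappa$ does not depend on $\tau'$, the time bounds for the guesses grow
geometrically, and the theorem follows.
\end{proof}

\section{Varying Mixing Time, Degree, and Load}\label{sec:vary}

All statements in this section concern deterministic algorithms with
unrestricted local computation and no knowledge of the topology.

\subsection{Small Mixing Time}

A small mixing time forces a large degree, so the dependence on $n$ can be
removed altogether.

\begin{corollary}
On every $\tau$-mixing network, Problems~\ref{prob:route} and~\ref{prob:sort}
can be solved in $h\,2^{\BO(\tau)}$ rounds.
\end{corollary}
\begin{proof}
It suffices to show $\kappa=\BO(\tau)$. For the lazy walk, $\lambda\ge1/4$
gives $\tau\ge(\log n)/2$. For the simple walk, let $A$ be the set of nodes of
degree at most $2d$. It has at least $n/2$ nodes, so $\pi(A)\ge1/(2d)$. If $A$
spans no edge, \eqref{eq:mix} gives $\pi(A)\le\lambda$. Otherwise,
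apply~\eqref{eq:mix} to the ends of such an edge, which gives
$1/(nd)\le4/n^2+2\lambda/n\le6\lambda/n$. In both cases $d\ge n^{1/\tau}/6$.
Since also $d\ge1$, we obtain $\log n/\log(2d)=\BO(\tau)$.
\end{proof}

For the clique and $h=2$, this recovers the two constant-round bounds
of~\cite{lenzen}, with larger constants and more local computation.

\subsection{Arbitrary Expanders}

\begin{corollary}
On every network of conductance $\phi$, Problems~\ref{prob:route}
and~\ref{prob:sort} can be solved in $h\,\phi^{-4}2^{\BO(\sqrt{\log n})}$
rounds. If $d\ge n^{\varepsilon}$ for a constant $\varepsilon>0$, they can be
solved in $\BO(h\,\phi^{-2}\log n+\phi^{-4}\log^3n)$ rounds.
\end{corollary}
\begin{proof}
By Cheeger's inequality~\cite{lp}, the lazy walk is $\tau$-mixing for some
$\tau=\BO(\phi^{-2}\log n)$. As $\phi\ge1/m$, we have $\log2\tau=\BO(\log n)$.
Moreover, $\kappa\le1+\sqrt{\log n}$ always holds, and
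$\kappa\le1+1/\varepsilon$ in the second case.
\end{proof}

\subsection{Large Loads}

\begin{corollary}
If $hd\ge n^{\varepsilon}$ for a constant $\varepsilon>0$, then
Problems~\ref{prob:route} and~\ref{prob:sort} can be solved on every
$\tau$-mixing network in $\BO(h\tau+\tau^2\log2\tau)$ rounds. In particular, a
$d$-regular $\tau$-mixing network can simulate a round of the congested clique
on its nodes in $\BO(\tau n/d+\tau^2\log2\tau)$ rounds.
\end{corollary}
\begin{proof}
We have $\kappa\le1+1/\varepsilon$. For the simulation, take
$h=\lceil n/d\rceil$ and use the node numbers as identifiers.
\end{proof}

For constant $\tau$ the simulation is optimal, since each node must receive
$n-1$ words over $d$ links. The general simulation in~\cite{clp} is randomized
and loses a factor of $2^{\BO(\sqrt{\log n})}$. For bounded degree and $h=1$
our bound contains this factor as well, and we leave open whether it can be
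reduced to a polylogarithmic one.

\end{document}
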